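\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dotears}{\texttt{dotears}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{\dotears{} revisited: A short proof of consistency\\ using one determinant inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gene knockdown experiments provide interventional data for learning a causal directed acyclic graph (DAG). The \dotears{} estimator of Xue, Rao, Sankararaman and Pimentel uses such data to estimate error variances, and then minimizes a weighted least squares loss over DAGs. We give a short proof of their consistency theorem, including its finite-sample guarantee. The proof rests on two deterministic lemmas, each a few lines from Hadamard's inequality. It uses no prior identifiability theorem, no analysis of nodewise regressions, and no sample splitting. Consistency holds almost surely under finite variances alone, and extends to the pooled, penalized estimator. The gap in the original statement is zero as printed; we prove the theorem with the positive gap of Loh and B\"uhlmann.
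\end{abstract}

\section{Introduction}

Perturb-seq measures expression in cells where known genes have been perturbed, and so gives direct evidence about gene regulation \cite{dixit}. If the regulatory network is modeled by a linear structural equation model (SEM), one can estimate it by least squares over acyclic matrices \cite{zheng}. Unweighted least squares may prefer the wrong graph. However, Loh and B\"uhlmann showed that the truth uniquely minimizes the expected loss once each squared residual is divided by its error variance \cite{loh}. Xue et al.\ observed that hard interventions can reveal these variances up to a common factor. Their main theorem is that the resulting plug-in estimator is consistent \cite{xue}.

Their proof imports two theorems of Loh and B\"uhlmann, one on identifiability and one on misspecified weights \cite[Theorems 7 and 9]{loh}. It then splits the sample and controls the regression of every node on every candidate parent set.

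Short arguments are known for the population part of this proof. Acyclicity fixes a determinant, so the inequality of arithmetic and geometric means bounds the expected loss from below \cite{loh,chang,chaudhuri}. The shortest version we know is the Cholesky argument of Chaudhuri, Ni and Bhattacharya \cite{chaudhuri}. After its equality case is settled, one can pass to the limit in each regression of each graph. That route gives no sample size, so the finite-sample guarantee still needs the regression analysis.

We obtain both conclusions without solving any regression. We study the matrix $M$ that maps the true standardized errors to the standardized residuals of a candidate. It always has determinant one. Hadamard's inequality then shows that \textbf{1.)} a small excess in expected loss forces $M$ to be near the identity, and \textbf{2.)} any candidate that fits the sample as well as the truth has a small excess. Probability enters only through one sample covariance matrix and the $p$ estimated variances.

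The first step combines known ideas. Besides the determinant argument above, it uses the observation of Chen, Drton and Wang that the first misplaced node of an ordering has an inflated residual variance \cite{chen}. It also keeps the remainder in $\log x\le x-1$, as van de Geer and B\"uhlmann do \cite{vdg}. Determinant bounds for $M$ appear in \cite{rey,marcedes} as well. We have not seen the second step elsewhere, and it is what replaces the misspecification theorem and the regression analysis.

\section{Model}

\subsection{Formulation}

We follow the notation of \cite{xue}. Let $p\ge2$, and let $\cD\subset\RR^{p\times p}$ consist of the matrices with acyclic support, where $W_{ij}\ne0$ denotes an edge $i\to j$. The true matrix is $W_0\in\cD$. System $k=0$ is observational, and system $k\in\{1,\dots,p\}$ intervenes on node $k$. Write $W^{(k)}$ for $W$ with column $k$ set to zero, with $W^{(0)}=W$, and put $\cD_k=\{W^{(k)}:W\in\cD\}$.

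Random vectors are rows. A centered vector $Y$ is sub-Gaussian with parameter $K^2$ if $\EE e^{Yu}\le e^{K^2\|u\|^2/2}$ for all $u$. For a matrix $N$, we write $N_j$ for column $j$, $\|N\|$ for the operator norm, and $\|N\|_F$ for the Frobenius norm, whose inner product is $\langle\cdot,\cdot\rangle$.

\subsection{Interventions}

\begin{assumption}\label{as:sem}
For $k=0,\dots,p$ we have $X^{(k)}=X^{(k)}W_0^{(k)}+\epsilon^{(k)}$, where $\epsilon^{(k)}$ has mean zero and diagonal covariance $\Omega_0^{(k)}$.
\end{assumption}

\begin{assumption}\label{as:var}
The matrix $\Omega_0:=\Omega_0^{(0)}=\diag(\sigma_1^2,\dots,\sigma_p^2)$ is positive definite. For one unknown $\alpha\neq0$ and every $k\ge1$, the matrix $\Omega_0^{(k)}$ is $\Omega_0$ with $\sigma_k^2$ replaced by $\sigma_k^2/\alpha^2$.
\end{assumption}

The rows of $\bX^{(k)}$ are the first $n_k$ terms of a sequence of independent copies of $X^{(k)}$. Put $n_{\min}=\min_{1\le j\le p}n_j$. Let $\hat\sigma_j^2$ be the unbiased sample variance of column $j$ of $\bX^{(j)}$, and let $\hat\Omega_0=\diag(\hat\sigma_1^2,\dots,\hat\sigma_p^2)$. Since $X_j^{(j)}=\epsilon_j^{(j)}$, this estimates $\Omega_0/\alpha^2$.

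\section{dotears}

For $W\in\cD_k$, define the loss and the excess expected loss by
\begin{align*}
\cL_\Omega(W,\bX^{(k)})&=\frac1{n_k}\big\|(\bX^{(k)}-\bX^{(k)}W)\,\Omega^{-1/2}\big\|_F^2,\\
\cE_k(W)&=\EE\cL_{\Omega_0}(W,\bX^{(k)})-\EE\cL_{\Omega_0}(W_0^{(k)},\bX^{(k)}).
\end{align*}
The theorem of Xue et al.\ concerns the minimizer of $\cL_{\hat\Omega_0}(\cdot,\bX^{(k)})$ in each system $k$.

\subsection{Two nodes show how a candidate can be wrong}\label{sec:two}

Take $k=0$, unit error variances, and the true graph $1\to2$ with weight $w\neq0$. A candidate with one edge of weight $v$ has residual vector $\epsilon M$, where
\[
M=\begin{pmatrix}1&w-v\\0&1\end{pmatrix}\ \text{ for }1\to2,
\qquad
M=\begin{pmatrix}1-wv&w\\-v&1\end{pmatrix}\ \text{ for }2\to1.
\]
In the first case the excess is $(w-v)^2=\|M-I\|_F^2$. In the second case, column 2 has squared length $1+w^2$. Since $\det M=1$, column 1 has squared length at least $1/(1+w^2)$, so the excess is at least $w^4/(1+w^2)$, as computed in \cite{loh}. Lemma~\ref{lem:pop} shows that every DAG has the same two cases: $M$ has unit diagonal, or it has a long column.

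\subsection{Optimization and consistency}

The original statement needs one correction. It defines the gap by minimizing the excess over all $W\ne W_0$, and concludes that the truth has smaller sample loss than every competitor. The excess is continuous, so that gap is zero; in Section~\ref{sec:two}, let $v\to w$. Moreover, refitting the true edges by least squares never increases the sample loss. We therefore use the gap from which theirs was adapted \cite[Section 4.3]{loh}:
\[
\xi_k=\inf\big\{\cE_k(W):\ W\in\cD_k\text{ omits an edge of }W_0^{(k)}\big\},\qquad\inf\emptyset=\infty.
\]
A reversed edge counts as omitted. Inequality \eqref{eq:sep} below does not mention $\xi_k$, so it applies equally to the gap of any other set of competitors.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sem} and \ref{as:var}, fix $k\in\{0,\dots,p\}$. Then $\xi_k>0$, and the following hold.
\begin{enumerate}
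\item[(a)] Almost surely, as $n_k,n_{\min}\to\infty$, the loss $\cL_{\hat\Omega_0}(\cdot,\bX^{(k)})$ eventually attains its minimum on $\cD_k$, and every choice of minimizers converges to $W_0^{(k)}$.
\item[(b)] Suppose that $\epsilon^{(l)}(\Omega_0^{(l)})^{-1/2}$ is sub-Gaussian with parameter $K^2$ for every $l$. Let $t\ge1$, and suppose
\[
\eta:=CK^4\Big(\frac{p+t}{n_k}+\frac{t}{n_{\min}}\Big)\le1,
\]
where $C$ is a sufficiently large absolute constant. With probability at least $1-6pe^{-t}$,
\begin{equation}\label{eq:sep}
\cL_{\hat\Omega_0}(W_0^{(k)},\bX^{(k)})<\cL_{\hat\Omega_0}(W,\bX^{(k)})
\quad\text{for all }W\in\cD_k\text{ with }\cE_k(W)>p\eta.
\end{equation}
If $p\eta<\xi_k$, this includes every $W\in\cD_k$ that omits a true edge.
\end{enumerate}
\end{theorem}

The estimator used in practice pools all systems and adds an entrywise $\ell_1$ penalty. The theorem in \cite{xue} does not treat it, but the same two lemmas do.

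\begin{corollary}\label{cor:pool}
Under Assumptions \ref{as:sem} and \ref{as:var}, let $n_0,\dots,n_p\to\infty$ and $0\le\lambda\to0$. Almost surely,
\[
\frac1{2p}\sum_{k=0}^p\cL_{\hat\Omega_0}(W^{(k)},\bX^{(k)})+\lambda\|W\|_1
\]
eventually attains its minimum on $\cD$, and every choice of minimizers converges to $W_0$.
\end{corollary}

In both results, thresholding at a fixed positive level below the smallest absolute true edge weight eventually recovers the graph exactly. Supplementary Material~\ref{sec:proof} contains the proofs. Supplementary Material~\ref{sec:compare} checks that the original sample size condition implies the one in part (b).

\section{Discussion}

The identity $\det(I-W)=1$ does two jobs. It identifies the true matrix, as was known. It also controls sampling error: to first order, the fluctuation of the loss near its minimum is a log-determinant that all candidates share. Only a second-order error survives when two losses are compared. This is why a crude operator norm bound is enough, and why the same observations may be used for the weights and for the loss.

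Like the original theorem, our results concern global minimizers and the low-dimensional regime. They do not show that a numerical solver finds such a minimizer.

\section{Supplementary Material}

\subsection{Proof of Consistency}\label{sec:proof}

Let $\phi(x)=x-1-\log x$, which is nonnegative for $x>0$ and increasing for $x\ge1$. Hadamard's inequality states that $|\det N|\le\prod_j\|N_j\|$. Summing $x=1+\log x+\phi(x)$ over the squared column lengths of an invertible $N\in\RR^{p\times p}$ therefore gives
\begin{equation}\label{eq:H}
\|N\|_F^2\ \ge\ p+2\log|\det N|+\sum_{j=1}^p\phi(\|N_j\|^2).
\end{equation}

Fix $k$ and put $D=(\Omega_0^{(k)})^{1/2}$. For $W\in\cD_k$ define
\[
T=D(I-W_0^{(k)})^{-1}D^{-1},\qquad U=D(I-W)D^{-1},\qquad M=TU.
\]
Each of $T$ and $U$ is triangular with unit diagonal in some ordering of the nodes. Hence $T_{jj}=1$ and $\det M=1$. Also,
\begin{equation}\label{eq:back}
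W_0^{(k)}-W=D^{-1}T^{-1}(M-I)D.
\end{equation}
The standardized errors $\bZ=\bX^{(k)}(I-W_0^{(k)})D^{-1}$ have independent, centered rows with identity covariance, and the standardized residuals of $W$ are $\bX^{(k)}(I-W)D^{-1}=\bZ M$. When $\hat\Omega_0$ is invertible, set
\[
S=\frac1{n_k}\bZ^\top\bZ,\qquad R=\alpha^{-2}\Omega_0\hat\Omega_0^{-1},\qquad
\delta=\delta_k=\|S-I\|\,\|R\|+\|R-I\|.
\]
Write $\Delta_k(W)=\cL_{\hat\Omega_0}(W,\bX^{(k)})-\cL_{\hat\Omega_0}(W_0^{(k)},\bX^{(k)})$. For $j\ne k$ we have $D_{jj}^2=\sigma_j^2$. If $k\ge1$, the residual of node $k$ is the same for all $W\in\cD_k$, so it cancels from a difference of losses whatever its weight. Thus
\begin{equation}\label{eq:ids}
\cE_k(W)=\|M\|_F^2-p,\qquad \alpha^{-2}\Delta_k(W)=\langle M,SMR\rangle-\tr(SR).
\end{equation}

\begin{lemma}\label{lem:pop}
Let $\tau>0$ be the smallest absolute value of a nonzero entry of $T$. For every $W\in\cD_k$,
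\[
\cE_k(W)\ge\min\big\{\|M-I\|_F^2,\ \phi(1+\tau^2)\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
If $\delta\le1/2$, then for every $W\in\cD_k$,
\[
\Delta_k(W)\ge\tfrac38\alpha^2\big(\cE_k(W)-4p\delta^2\big).
\]
\end{lemma}

\begin{remark}
The zero column of $W$ is used only to obtain \eqref{eq:ids}. Xue et al.\ reduce to $\alpha=1$ and then write the minimum without that restriction. When $\alpha=1$, \eqref{eq:ids} holds on all of $\cD$, so the lemmas and Theorem~\ref{thm:main} also hold with $\cD$ in place of $\cD_k$.
\end{remark}

\subsubsection{Proof of Lemma \ref{lem:pop}}

\begin{proof}
Number the nodes so that $U$ is upper triangular. If $T$ is also upper triangular, then $M$ has unit diagonal, and $\|M\|_F^2-p=\|M-I\|_F^2$.

Otherwise, let $j$ be the first column of $T$ with a nonzero entry $T_{ij}$ below the diagonal. The column $M_j$ is $T_j$ plus a combination of earlier columns of $T$, and those vanish from row $j$ down. So $M_{jj}=1$ and $M_{ij}=T_{ij}$, which gives $\|M_j\|^2\ge1+\tau^2$. Now apply \eqref{eq:H} to $M$.
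\end{proof}

\subsubsection{Proof of Lemma \ref{lem:sample}}

\begin{proof}
From $SMR-M=(S-I)MR+M(R-I)$ we get $\|SMR-M\|_F\le\delta\|M\|_F$. The same identity with $I$ in place of $M$ gives $\|SR-I\|\le\delta$. Since $SR$ is similar to the symmetric matrix $R^{1/2}SR^{1/2}$, its eigenvalues lie in $[1-\delta,1+\delta]$. For $x\ge1/2$ we have $\log x\ge x-1-(x-1)^2$, because the difference vanishes at $1$ and has derivative $(x-1)(2x-1)/x$. So \eqref{eq:H}, applied to $SMR$, gives
\[
\|SMR\|_F^2\ge p+2\log\det(SR)\ge2\tr(SR)-p-2p\delta^2.
\]
By \eqref{eq:ids} and polarization,
\begin{align*}
2\alpha^{-2}\Delta_k(W)&=\|M\|_F^2-\|SMR-M\|_F^2+\|SMR\|_F^2-2\tr(SR)\\
&\ge(1-\delta^2)\|M\|_F^2-p-2p\delta^2\\
&=(1-\delta^2)\,\cE_k(W)-3p\delta^2.
\end{align*}
Finally, $1-\delta^2\ge3/4$, and $\cE_k(W)\ge0$ by Lemma~\ref{lem:pop}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
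By Lemma~\ref{lem:pop} and \eqref{eq:back}, along any sequence in $\cD_k$,
\begin{equation}\label{eq:conv}
\cE_k(W)\to0\quad\Longrightarrow\quad W\to W_0^{(k)}.
\end{equation}
Matrices that omit a true edge are bounded away from $W_0^{(k)}$, so $\xi_k>0$.

\emph{(a)} By the strong law of large numbers, $S\to I$ and $\hat\Omega_0\to\Omega_0/\alpha^2$ almost surely, so $\delta\to0$. Once $\delta\le1/2$, Lemma~\ref{lem:sample} gives $\cE_k\le4p\delta^2$ on the set $\{W\in\cD_k:\Delta_k(W)\le0\}$. This set contains $W_0^{(k)}$. It is bounded by \eqref{eq:back} and \eqref{eq:ids}, and closed because $\cD_k$ is a finite union of subspaces. Hence minimizers exist and lie in this set, and \eqref{eq:conv} applies to them.

\emph{(b)} By Lemma~\ref{lem:sample}, it suffices to show that $\delta\le\sqrt\eta/2$ with the stated probability. We use the standard sample covariance bound \cite[Theorem 4.6.1]{vershynin}. If $z_1,\dots,z_n\in\RR^d$ are independent, centered and sub-Gaussian with parameter $K^2$, with identity covariance, and if $d+t\le n$, then
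\[
\Big\|\frac1n\sum_{i=1}^nz_i^\top z_i-I\Big\|\le C_0K^2\sqrt{\frac{d+t}{n}}
\]
with probability at least $1-2e^{-t}$, where $C_0$ is absolute. Since $K\ge1$ and $\eta\le1$, the condition $d+t\le n$ holds in each use below.

With $d=p$, this bounds $\|S-I\|$. Next, $1/R_{jj}=\frac{n_j}{n_j-1}(\overline{z^2}-\bar z^2)$, where the bars average over the $n_j$ draws of $z=\alpha\epsilon_j^{(j)}/\sigma_j$. The case $d=1$ bounds $|\overline{z^2}-1|$, and the Chernoff bound gives $\bar z^2\le2K^2t/n_j$ with probability at least $1-2e^{-t}$. On these events,
\[
|1/R_{jj}-1|\le2\big(|\overline{z^2}-1|+\bar z^2+1/n_j\big)\le C_1K^2\sqrt{t/n_j}
\]
for an absolute constant $C_1$. All $2p+1$ events hold together with probability at least $1-6pe^{-t}$. For $C$ large, they give $\|S-I\|\le\sqrt\eta/8$ and $\|R^{-1}-I\|\le\sqrt\eta/8$. In particular $\hat\Omega_0$ is invertible and $\|R\|\le2$, so
\[
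\delta\le\|R\|\big(\|S-I\|+\|R^{-1}-I\|\big)\le\sqrt\eta/2.\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:pool}}

\begin{proof}
Almost surely every $\delta_k\to0$. If the objective at $W\in\cD$ is at most its value at $W_0$, then $\sum_k\Delta_k(W^{(k)})\le2p\lambda\|W_0\|_1$. Once every $\delta_k\le1/2$, the two lemmas give
\[
\cE_0(W)\le\sum_{k=0}^p\cE_k(W^{(k)})\le4p\sum_{k=0}^p\delta_k^2+\frac{16p\lambda}{3\alpha^2}\|W_0\|_1.
\]
The right side tends to zero. Existence and convergence of minimizers follow as in part (a).
\end{proof}

\subsection{The original sample size condition is sufficient}\label{sec:compare}

This section only compares hypotheses. Xue et al.\ assume that every $X^{(l)}$ is sub-Gaussian with parameter $\sigma^2$, that every $n_l\ge p-1$, and that
\begin{equation}\label{eq:orig}
\Big(c_0\sigma^4\sqrt{\frac{\log p}{n_{\min}}}+c_1\sigma^2\sqrt{\frac{\log p}{n_k}}+c_2\frac p{n_k}\Big)\sum_{j=1}^p\frac1{\sigma_j^2}<\frac{\xi_k}2.
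\end{equation}
Here we have inserted the corrected gap, and written $n_{\min}$ for their $n_j$, since $j$ ranges over all nodes. Their theorem also assumes a bound on all regression scores, which a preceding lemma asserts with failure probability polynomially small in $p$. Theorem~\ref{thm:main}(b) replaces that lemma and theorem together. The constants in \eqref{eq:orig} are unspecified, and its three terms have different units. We allow the constants to depend on $\sigma^2$ and $K$.

The standardized errors are linear images of the $X^{(l)}$, so they are sub-Gaussian with some parameter $K^2$. We may take
\[
K^2\ge\sigma^2\big/\min_{j,l}\Var(\epsilon_j^{(l)}).
\]
For mutually independent errors, equality is allowed. Indeed, $X_j^{(l)}$ is $\epsilon_j^{(l)}$ plus an independent centered variable, so $\EE\exp(s\epsilon_j^{(l)})\le\EE\exp(sX_j^{(l)})\le\exp(\sigma^2s^2/2)$, and these bounds multiply over $j$.

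If $W_0^{(k)}$ has no edges, no candidate omits one and there is nothing to check. Otherwise, deleting all edges into a node $j$ that has a parent gives $\xi_k\le\Var(X_j^{(k)})/\sigma_j^2-1\le K^2$. Take $t=c\log p$ for any fixed $c\ge2$. Since $\log p\le p-1\le n_{\min}$ and $\sigma_j^2\le\sigma^2$,
\[
p\eta\le(1+c)\,CK^4\sigma^2\Big(\frac p{n_k}+\sqrt{\frac{\log p}{n_{\min}}}\Big)\sum_{j=1}^p\frac1{\sigma_j^2}.
\]
For $c_0$ and $c_2$ large enough in terms of $c$, $\sigma^2$ and $K$, condition \eqref{eq:orig} therefore gives $p\eta<\xi_k/K^2\le\min\{\xi_k,1\}$. By Theorem~\ref{thm:main}(b), with probability at least $1-6p^{1-c}$, the truth has strictly smaller loss than every candidate that omits a true edge.

\end{document}
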